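# A Nonlinear Theory of Corrected GNN Propagation: Exact Recovery without Rank Collapse at Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing the degree-stationary component from a graph convolution is known to preserve class information in linear networks of logarithmic depth. We analyze the corrected ReLU network, with no upper limit on depth, in the multi-class Contextual Stochastic Block Model at average degree as low as order $\log n$. First, for all well-conditioned weights simultaneously, including trained weights, every node's embedding is asymptotically a nondegenerate linear image of the class histogram of its neighbors. For two classes this gives exact recovery down to the information-theoretic threshold. Second, with random weights, ReLU and the correction together prevent rank collapse, although neither does so alone. The only obstruction is an equitable partition of the classes, or a pair of partitions exchanged by propagation, and almost every block model has neither. For these models, an untrained network of width $O(\log\log n)$ and any depth $k\ge 3\log n$ supports exact recovery down to the Chernoff–Hellinger threshold, even from pure-noise features.

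## 1 Introduction

A graph convolutional network (GCN) alternates multiplication by $D^{-1/2}AD^{-1/2}$ with a weight matrix and a ReLU (Kipf & Welling, 2017). As depth grows, its features align with the stationary vector $D^{1/2}\mathbf 1$ and the classes become indistinguishable. Wang et al. (2024) and Chen et al. (2026) counter this with the corrected operator

$$
\widehat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

Their exact-recovery theorems concern linear propagation, two classes and $O(\log n)$ layers. Chen et al. leave open sparser graphs, heterophily, and nonlinear trained layers.

The linear theory cannot settle whether the correction cures oversmoothing. After rescaling, $\widehat A^kX$ typically converges to a matrix of rank one, so the correction moves the collapse from the first eigenvector to the second. We therefore ask whether the actual nonlinear network retains *all* classes at *arbitrary* depth.

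We prove that it does for almost every block model, because of an interaction between the correction and ReLU. The correction makes every nonzero channel take both signs. ReLU then cannot erase a channel, and it creates new directions until the features span all functions of some partition of the classes. Our contributions are as follows.

- **An entrywise law for arbitrary weights.** We describe every node's embedding, uniformly over all depths $k\ge3\log n$ and all well-conditioned weights (Theorem 4.3).
- **A characterization of rank collapse.** The class covariance of a wide random network stays uniformly of full rank, from every input, if and only if the block model satisfies a combinatorial rigidity condition (Theorem 4.6).
- **Multi-class exact recovery at the optimal threshold.** This holds for unbalanced and heterophilous models, with a margin independent of depth (Theorem 4.7).
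- **Models with symmetry.** In the planted partition model, nearby classes repel each other. In a two-level hierarchy, the fine structure survives or disappears according to a sharp eigenvalue ratio of $1/\sqrt2$ (Proposition 4.8).

## 2 Related Work

**Oversmoothing and rank collapse.** Oono & Suzuki (2020) prove exponential collapse for uncorrected ReLU GCNs under a norm condition on the weights. Wu et al. (2023) quantify oversmoothing on block models, and Roth & Liebig (2024) attribute it to rank collapse. PairNorm (Zhao & Akoglu, 2020) centers and rescales the features and is close to the network studied here. Scholkemper et al. (2025) show that batch normalization prevents one-dimensional collapse in linearized GNNs.

**Deep random networks.** Kawamoto et al. (2018) study untrained GNNs on block models by a mean-field approximation. Epping et al. (2024) find a non-oversmoothing phase of infinitely wide GCNs by a stability analysis. For networks without a graph, the idea that normalization across inputs pushes nearby inputs apart and protects rank appears in Yang et al. (2019) and Daneshmand et al. (2020). Equitable partitions are the classical invariant patterns of network dynamics (Stewart et al., 2003) and govern the expressive power of message passing (Morris et al., 2019). We show that they also decide whether rank is preserved uniformly in depth.

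**Exact recovery.** The threshold is due to Abbe et al. (2016) and Mossel et al. (2016) for two classes, and to Abbe & Sandon (2015) in general. Spectral methods attain it for two classes (Abbe et al., 2020; Deng et al., 2021). Wang & Wang (2024) study spectral estimators and shallow GCNs at this density. Our entrywise argument develops the leave-one-out method of Abbe et al. (2020).

**CSBM theory and the closest prior work.** For the contextual model of Deshpande et al. (2018), Duranthon & Zdeborová (2025) analyze deep linear GCNs by the replica method. Baranwal (2026) analyzes depth for a fixed message-passing rule at bounded degree. The closest results are those of Wang et al. (2024) and Chen et al. (2026). Their entrywise estimates count walks in powers of a matrix, which requires linearity, and their multi-class results give partial recovery.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)_+$ for entrywise ReLU. The $j$th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$. For a matrix or vector $Y$ with rows $Y_1,\dots,Y_n$, put

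$$
|Y|_2=n^{-1/2}\|Y\|_F,\qquad |Y|_\infty=\max_i\|Y_i\|.
$$

A graph on $[n]$ has adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Let $P=D^{-1}A$, let $\nu_G=D\mathbf 1/\mathbf 1^\top D\mathbf 1$, and let $\widehat P=P-\mathbf 1\nu_G^\top$. Then $\widehat A=D^{1/2}\widehat PD^{-1/2}$.

Pad the feature matrix $X$ with zero columns to width $w$. The **corrected ReLU network** is

$$
X^{(1)}=\widehat AX,\qquad X^{(k+1)}=\widehat A\,\big(X^{(k)}W_k\big)_+,\qquad W_k\in\mathbb R^{w\times w}.
$$

Let $Z_k$ be the positive multiple of $D^{-1/2}X^{(k)}$ with $|Z_k|_2=1$. Since ReLU commutes with positive row scalings,

$$
Z_{k+1}=\widehat P\,\Psi_k,\qquad \Psi_k=(Z_kV_k)_+, \tag{1}
$$

where $V_k$ is a positive multiple of $W_k$.

Fix $\kappa\ge1$. The weights are **admissible** if, for every $k$, we have $W_k\neq0$ and

$$
\|X^{(k)}W_k\|_F\ge\kappa^{-1}\|X^{(k)}\|_F\,\|W_k\|.
$$

This says that no weight matrix nearly annihilates its input. It holds whenever all condition numbers are at most $\kappa$, and in particular for orthogonal weights. Admissible weights may depend in any way on the graph, features and labels.

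## 4 Main Results

**Definition 4.1 (General CSBM).** Fix $L\ge2$, a positive probability vector $\pi\in\mathbb R^L$, a nonsingular symmetric $L\times L$ matrix $Q$ with positive entries, means $\mu_1,\dots,\mu_L\in\mathbb R^m$, and $\sigma>0$. Let $d=d(n)\ge\log n$.

1. **Labels.** The labels $y_i\in[L]$ are independent with law $\pi$.
2. **Graph.** Given the labels, edges $ij$ are independent with probabilities $Q_{y_iy_j}d/n\le1$.
3. **Features.** Given the labels and graph, the rows $X_i\sim N(\mu_{y_i},\sigma^2I_m)$ are independent.

Put $q_a=\sum_bQ_{ab}\pi_b$. Throughout, we assume that $\liminf(d/\log n)\min_aq_a>1$, which places the graph above the connectivity threshold. We also assume $m\le w\le d^{C_w}$ for an arbitrary fixed $C_w$. Constants $c,C>0$ depend only on the fixed parameters. Neither they nor the $o(1)$ terms depend on the depth or the weights.

The class-level random walk, its stationary law and its correction are

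$$
B_{ab}=Q_{ab}\pi_b/q_a,\qquad \nu_a\propto\pi_aq_a,\qquad \widehat B=B-\mathbf 1\nu^\top.
$$

Let $h_i$ be the row vector whose $b$th entry is the fraction of neighbors of $i$ in class $b$. The features are **informative** if the vectors $\mu_a/\sqrt{q_a}$ are not all equal. The **planted partition model** has uniform $\pi$, with $Q_{aa}=\alpha$ and $Q_{ab}=\beta\neq\alpha$ for $a\ne b$.

The Chernoff–Hellinger divergence of the model is

$$
\mathrm{CH}=\min_{a\neq a'}\ \max_{0\le t\le1}\ \sum_b\pi_b\Big((1-t)Q_{ab}+tQ_{a'b}-Q_{ab}^{1-t}Q_{a'b}^{t}\Big).
$$

For $d=\log n$, exact recovery from the graph is possible if $\mathrm{CH}>1$ and impossible if $\mathrm{CH}<1$ (Abbe & Sandon, 2015). In the planted partition model, $\mathrm{CH}=(\sqrt\alpha-\sqrt\beta)^2/L$. Our recovery condition is

$$
\liminf\,(d/\log n)\,\mathrm{CH}>1. \tag{2}
$$

We first recall the linear result.

**Theorem 4.2 (Linear exact recovery; Chen et al., 2026).** *Consider two equal classes with means $\pm\mu$, edge probabilities $p>q$, and $\gamma=(p-q)/(p+q)$. Suppose that $np\ge C\log^{b}n$ for a fixed $b>4$, that $k\le c\log n$, and that $\gamma\ge Ck\sqrt{\log n/(np)}$. The rows of $\widehat A^kX$ are linearly separable with high probability if*

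$$
\frac{\|\mu\|}{\sigma}\ge C\sqrt{\log n}\,\max\Big\{n^{-1/2},\ \Big(\frac C\gamma\sqrt{\frac{\log n}{np}}\Big)^k\Big\}.
$$

Our first theorem treats the nonlinear network.

**Theorem 4.3 (Entrywise law for all weights).** *Suppose the features are informative. With probability $1-o(1)$, the following holds for every admissible weight sequence and every $k\ge3\log n$. There is $\Xi_k\in\mathbb R^{L\times w}$ with $\nu^\top\Xi_k=0$ and $c\le\|\Xi_k\|_F\le C$ such that*

$$
\max_{i\in[n]}\|Z_{k,i}-h_i\Xi_k\|\le \frac{C}{\sqrt{\log d}}. \tag{3}
$$

**Corollary 4.4 (Binary exact recovery for all weights).** *In the planted partition model with $L=2$, assume $\mu_1\ne\mu_2$ and (2). With probability $1-o(1)$, for all admissible weights and all $k\ge3\log n$, a hyperplane through the origin separates the rows of $X^{(k)}$ by class. Its margin on $Z_k$ is at least $c$.*

**Proof roadmap and key technical estimate.** A deterministic argument shows that $Z_k$ stays close, in mean square, to a matrix that is constant on classes. The difficulty is to control the worst node. A direct leave-one-out argument fails, because the weights depend on the graph and perturbations of the class means can grow with depth.

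We instead treat the class means and weights as external parameters. Given them, the fluctuations obey a contracting recursion, so only the last $\log n$ layers matter. We then delete a whole set $S$ of about $w^2\log^2n$ nodes. Its edges carry enough randomness for a union bound over all parameter values. If $f_k(j)$ is the size of the fluctuation at node $j$, this leads to

$$
\max_{S}\ \frac1{|S|}\sum_{i\in S}(Pf_k)_i\le\frac{C}{\sqrt{\log d}}. \tag{Key}
$$

A constant number of further layers spreads each node's dependence over at least $|S|$ nodes, which converts (Key) into (3).

For $L\ge3$, the matrix $\Xi_k$ could still lose rank. For random weights, this is governed by a map on the compact set

$$
\mathcal S=\{\Gamma\in\mathbb R^{L\times L}:\ \Gamma\succeq0,\ \Gamma\nu=0,\ \operatorname{tr}\Gamma=1\},
$$

namely

$$
\mathcal T(\Gamma)=\frac{\widehat B\;\mathbb E[u_+u_+^\top]\;\widehat B^\top}{\mathbb E\|\widehat Bu_+\|^2},\qquad u\sim N(0,\Gamma).
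$$

**Definition 4.5 (Rigidity).** For a partition $\mathcal P$ of $[L]$, let $\mathcal V_{\mathcal P}$ be the space of vectors constant on its blocks. Call $\mathcal P$ proper if it has more than one and fewer than $L$ blocks. The matrix $B$ is **rigid** if there are no proper partitions $\mathcal P,\mathcal P'$, possibly equal, with $B\mathcal V_{\mathcal P}=\mathcal V_{\mathcal P'}$ and $B\mathcal V_{\mathcal P'}=\mathcal V_{\mathcal P}$.

The case $\mathcal P=\mathcal P'$ is an equitable partition.

**Theorem 4.6 (Characterization of rank collapse).** *Let $B$ be any invertible stochastic matrix that is reversible with respect to a positive law $\nu$.*

1. *If $B$ is rigid, there are $N$ and $c>0$ such that $\lambda_{L-1}(\mathcal T^k\Gamma)\ge c$ for all $\Gamma\in\mathcal S$ and all $k\ge N$.*
2. *If $B$ is not rigid, some $\Gamma\in\mathcal S$ has $\operatorname{rank}\mathcal T^k\Gamma<L-1$ for every $k$.*
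3. *In Definition 4.1, for every $\pi$, Lebesgue-almost every $Q$ gives a rigid $B$.*

Parts 1 and 2 also apply to $B=D^{-1}A$ for any fixed graph with nonsingular $A$. In that case $\mathcal T$ is the covariance recursion of the infinitely wide network on that graph.

**Theorem 4.7 (Multi-class exact recovery).** *Let $k\ge3\log n$, and assume one of the following. Haar matrices are uniform on $O(w)$ and independent of each other, the data, and all earlier weights.*

- *(a) $B$ is rigid, the features are informative, the weights are admissible, and $W_{k-N},\dots,W_{k-1}$ are Haar. Put $\ell=1$.*
- *(b) $B$ is rigid and all weights are Haar. The means $\mu_a$ are arbitrary and may all be zero. Put $\ell=\log n$.*
- *(c) The model is a planted partition, the $\mu_a$ are distinct, and all weights are Haar. Put $\ell=k$.*

*With probability at least $1-o(1)-C\ell e^{-cw}$, the bound (3) holds with $\sigma_{L-1}(\Xi_k)\ge c$, and there is $\Theta\in\mathbb R^{w\times L}$ with $\|\Theta\|\le C$ such that*

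$$
\max_i\|\hat h_i-h_i\|\le\frac C{\sqrt{\log d}},\qquad \hat h_i:=\nu^\top+Z_{k,i}\Theta. \tag{4}
$$

*If (2) also holds, then with the same probability bound the rule*

$$
\hat y_i=\arg\max_a\Big\{\frac{d_i}{d}\sum_b\hat h_{ib}\log Q_{ab}-q_a\Big\} \tag{5}
$$

*labels every node correctly, with score margin at least $c$. In case (c), so does the linear rule $\arg\max_a\operatorname{sign}(\alpha-\beta)(Z_{k,i}\Theta)_a$.*

In (a), a constant number of random layers restores every class, whatever the earlier layers did. In (b), width $C\log\log n$ suffices at any depth. In (c), the depth may be exponential in the width.

**Remark.** Given the model parameters, one random labeled node per class suffices to compute the readout. By (3), the embeddings of these nodes form the matrix $B\Xi_k+o(1)$.

The last result shows that rigidity cannot simply be dropped, even for generic inputs.

**Proposition 4.8 (Two-level hierarchy).** *Let $L\ge4$ be even, let $\nu$ be uniform, and let $\chi\in\{\pm1\}^L$ split the classes into two equal groups. Suppose that $B\chi=\gamma_1\chi$ and that $Bu=\gamma_2u$ for $u\perp\mathbf 1,\chi$. Let $G(\Gamma)=\chi^\top\Gamma\chi/L$ be the between-group share of the variance, and assume $0<G(\Gamma)<1$. The within-group share $1-G(\mathcal T^k\Gamma)$ tends to zero geometrically if $|\gamma_2|<|\gamma_1|/\sqrt2$. It is bounded away from zero if $|\gamma_2|>|\gamma_1|/\sqrt2$.*

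The proofs are in Appendices B and C.

## 5 Discussion and Limitations

In the linear theory, depth amplifies one eigenvector at the expense of all others. In the corrected ReLU network on a rigid model, the weaker directions are regenerated within a constant number of layers. The degree weighting of the correction matters here: together with the homogeneity of ReLU, it gives the exact centering in (1).

The results have several limitations. The matrix $Q$ is fixed and nonsingular, so the vanishing graph signal allowed by Theorem 4.2 is not covered. The entrywise law requires $k\ge3\log n$ and width at most polynomial in $d$, although the mean-square estimate of Lemma B.2 requires neither. The rank constant comes from compactness and is not explicit. For $L\ge3$, full rank is proved only when the last layers are random. We do not analyze training dynamics and report no experiments.

## 6 Conclusion and Future Work

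For almost every block model, the corrected ReLU network retains the statistics needed for optimal exact recovery at unbounded depth. It remains open to classify the non-rigid models, to obtain explicit bounds when $L$ grows with $n$, and to remove the depth restriction in Theorem 4.7(c).

## A Mathematical Tools

**Theorem A.1 (Lei & Rinaldo, 2015, Theorem 5.2).** *If edges are independent with probabilities at most $Cd/n$, and $d\ge\log n$, then $\|A-\mathbb EA\|\le C'\sqrt d$ with probability at least $1-1/n$.*

**Theorem A.2 (Chernoff).** *If $Y$ is a sum of independent $[0,2]$-valued variables and $\mathbb EY\le b$, then $\mathbb P(Y\ge t)\le(eb/t)^{t/2}$. If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY=b$, then $\mathbb P(Y\le t)\le e^{-b}(eb/t)^t$ for $0<t<b$.*

**Theorem A.3 (Meckes, 2019, Theorem 5.17).** *If $W$ is uniform on either component of $O(w)$ and $F$ is 1-Lipschitz in Frobenius norm, then $\mathbb P(|F(W)-\mathbb EF(W)|>t)\le 2e^{-(w-2)t^2/24}$.*

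For a vector $x$, let $\phi(x)$ be the function $g\mapsto\sqrt2\,\langle x,g\rangle_+$ in $L^2$ of the standard Gaussian measure. Then $\|\phi(x)\|=\|x\|$, and the odd part of $\phi(x)$ is $\langle x,g\rangle/\sqrt2$.

**Lemma A.4.** *For all $x,x'$,*

$$
\tfrac12\|x-x'\|^2\le\|\phi(x)-\phi(x')\|^2\le\|x-x'\|^2.
$$

*If $x,x'$ are nonzero and form an angle $\theta$, then also*

$$
\|\phi(x)-\phi(x')\|^2\ge(1-\theta)\|x-x'\|^2,\qquad \theta\le\frac{2\|x-x'\|}{\sqrt{\|x\|\|x'\|}}.
$$

*Proof.* Taking odd parts gives the factor $1/2$. In the rest of this proof, $\pi$ denotes the circle constant. The arc-cosine formula (Cho & Saul, 2009) gives

$$
\|\phi(x)-\phi(x')\|^2=\|x-x'\|^2-\tfrac2\pi\|x\|\|x'\|(\sin\theta-\theta\cos\theta).
$$

Now use $0\le\sin\theta-\theta\cos\theta\le\theta^3/3$ and $\|x-x'\|^2\ge4\|x\|\|x'\|\theta^2/\pi^2$. ∎

## B Additional Preliminaries and Lemmas

Throughout, $n$ is large, $\varepsilon=d^{-1/3}$ and $\delta=(\log d)^{-1/2}$. Let $U\in\{0,1\}^{n\times L}$ be the class-membership matrix and $M=(U^\top U)^{-1}U^\top$ the class-averaging matrix. Put

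$$
R=P-UBM.
$$

Note that $h_i=(PU)_i$ and that $UBM$ is stochastic. For $S\subseteq[n]$, let $P_{-S}$ be the random-walk matrix after all edges meeting $S$ are deleted, with zero rows at isolated nodes.

We use one elementary consequence of centering:

$$
\|\widehat Bu_+\|\ge c\|u\|\qquad\text{whenever }\nu^\top u=0. \tag{6}
$$

Indeed, the smallest entry of $u_+$ is zero and the largest is at least $\min_a\nu_a\cdot\max_a|u_a|$. So $u_+$ is at distance at least $c\|u\|$ from $\mathbb R\mathbf 1$. Since $B$ is invertible, $\mathbb R\mathbf 1$ is the kernel of $\widehat B$.

**Lemma B.1 (Graph estimates).** *With probability $1-o(1)$:*

1. *Class $a$ has $(\pi_a+o(1))n$ nodes, all degrees lie in $[cd,Cd]$, and $n^{-1}\sum_i(d_i/d-q_{y_i})^2\le\varepsilon^2$.*
2. *$\|R\|\le\varepsilon$ and $\|\widehat P-U\widehat BM\|\le\varepsilon$.*
3. *For even $r$, every entry of $P^r$ is at most $C(\varepsilon^r+1/n)$.*
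4. *For every set $S$ of size $s$ and every matrix $Y$,*
$$
\|(P-P_{-S})Y\|_F\le C\sqrt s\,|Y|_\infty,\qquad \|P^\top\mathbf 1_S\|\le\varepsilon\sqrt s+Cs/\sqrt n.
$$

*Proof.* With high probability the class sizes are $\pi_an+O(n^{0.6})$. Condition on such labels. Theorem A.2 and the connectivity assumption give the degree bounds, for small $c$ and large $C$.

Let $\bar A=(d/n)UQU^\top$ and $\bar D=\operatorname{diag}(dq_{y_i})$. By Theorem A.1, $\|A-\bar A\|\le C\sqrt d$. Applying this matrix to $\mathbf 1$ gives $|(D-\bar D)\mathbf 1|_2=o(\varepsilon d)$. This proves part 1, and also $\|\nu_G-M^\top\nu\|=o(\varepsilon/\sqrt n)$.

Next, $\|\bar D^{-1}\bar A-UBM\|=O(n^{-0.4})=o(\varepsilon)$, and

$$
P-\bar D^{-1}\bar A=D^{-1}(A-\bar A)+(D^{-1}\bar D-I)\bar D^{-1}\bar A.
$$

The first term has norm $O(d^{-1/2})$. The second has Frobenius norm $o(\varepsilon)$, since the rows of $\bar D^{-1}\bar A$ have norm $O(n^{-1/2})$. This proves part 2.

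For any probability vector $v$, part 2 gives $\|P^\top v\|\le\varepsilon\|v\|+C/\sqrt n$. This proves the last bound in part 4. By iteration, the rows of $P^j$ have norm at most $\varepsilon^j+C/\sqrt n$. Reversibility gives

$$
(P^{2j})_{ii'}=\sum_l(P^j)_{il}(P^j)_{i'l}\,d_{i'}/d_l,
$$

so part 3 follows from Cauchy–Schwarz.

Finally, suppose node $j$ loses $n_j$ edges when $S$ is deleted. Row $j$ of $P-P_{-S}$ has $\ell^1$ norm at most $2n_j/d_j\le2$, and $\sum_jn_j\le Csd$. The squares of these norms therefore sum to at most $Cs$. ∎

We work on this event from now on. Call $Z$ **$\eta$-aligned with center $x$** if $x\in\mathbb R^{L\times w}$, $\nu^\top x=0$ and $|Z-Ux|_2\le\eta$.

**Lemma B.2 (Alignment is preserved).** *There are constants $\eta_0>0$ and $K\ge1$ with the following property. Suppose that $Z_t$ is $\eta$-aligned with center $x_t$, where $\eta\le\eta_0$, and that the weights are admissible. Then $X^{(t+1)}\ne0$ and $\|V_t\|\le K$. Moreover, $Z_{t+1}$ is $K\varepsilon$-aligned with center $x_{t+1}=\widehat BM\Psi_t$, and*

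$$
\|x_{t+1}-\widehat B(x_tV_t)_+\|_F\le C\eta. \tag{7}
$$

*Proof.* Rescale so that $\|W_t\|=1$. The degrees are comparable, so admissibility gives $|Z_tW_t|_2\ge c$. Hence $\|x_tW_t\|_F\ge c-\eta$. Since ReLU is 1-Lipschitz and $MU=I$,

$$
\big|\widehat P(Z_tW_t)_+-U\widehat B(x_tW_t)_+\big|_2\le C(\eta+\varepsilon).
$$

Apply (6) to each column of $x_tW_t$. For small $\eta_0$, this gives $|\widehat P(Z_tW_t)_+|_2\ge1/K$, which means $\|V_t\|\le K$.

Thus $|\Psi_t|_2\le K$, and Lemma B.1(2) gives the alignment of $Z_{t+1}$. The bound $|\Psi_t-U(x_tV_t)_+|_2\le K\eta$ gives (7). ∎

Since $K\varepsilon\le\eta_0$, alignment at one layer persists at all later layers.

**Lemma B.3 (Sampling by a deleted set).** *Fix $C_0$, and let $1\le s\le\varepsilon n$. For each set $S$ of size $s$, let $\mathcal F_S$ be a list of at most $n^s$ vectors in $[0,1]^n$, determined by the labels and the edges not meeting $S$. With probability $1-o(1)$,*

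$$
\frac1s\sum_{i\in S}(Pf)_i\le C\delta
$$

*for all such $S$ and all $f\in\mathbb R^n$ with $|f|_2\le C_0\varepsilon$ and $\min_{v\in\mathcal F_S}\|f-v\|\le C_0\sqrt s$.*

*Proof.* Fix $S$, and condition on the labels and the edges not meeting $S$. Take $v\in\mathcal F_S$ with $|v|_2\le\varepsilon^{1/3}$. Then $Y=\sum_{i\in S}\sum_jA_{ij}v_j$ is a sum of independent $[0,2]$-valued variables, one for each pair meeting $S$. Its mean is at most $Csd\varepsilon^{1/3}$. By Theorem A.2,

$$
\mathbb P(Y\ge\delta sd)\le\exp\big(-c\,sd\sqrt{\log d}\big).
$$

There are at most $n^{2s}$ pairs $(S,v)$, and $d\ge\log n$. So with high probability $Y<\delta sd$ for all of them.

Now let $f$ be as in the statement, and let $v\in\mathcal F_S$ be nearest to it. Then $|v|_2\le C_0(\varepsilon+\sqrt\varepsilon)\le\varepsilon^{1/3}$. By Lemma B.1,

$$
\frac1s\mathbf 1_S^\top Pf\le\frac{Y}{csd}+\frac1s\|P^\top\mathbf 1_S\|\,\|f-v\|\le C\delta+C\sqrt\varepsilon\le C'\delta. \qquad∎
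$$

**Lemma B.4 (From mean square to every node).** *With probability $1-o(1)$, the labeled graph has the following property. Take any input and any admissible weights for which some $Z_{t_0}$ is $\eta_0$-aligned. For every $k\ge t_0+2\log n$, there is $\Xi_k$ satisfying (3), with*

$$
\nu^\top\Xi_k=0,\qquad c\le\|\Xi_k\|_F\le C,\qquad \|x_k-B\Xi_k\|_F\le C\varepsilon.
$$

*Proof.* For $t>t_0$, equation (1) gives the exact decomposition

$$
Z_t=Uz_t+E_t,\qquad z_t=BM\Psi_{t-1}-\mathbf 1\nu_G^\top\Psi_{t-1},\qquad E_t=R\Psi_{t-1}.
$$

By Lemma B.2, $\|V_t\|\le K$, $\|z_t\|_F\le C$ and $|E_t|_2\le K\varepsilon$. Define

$$
f_t(i)=\|E_{t,i}\|,\qquad \psi_t=(z_tV_t)_+,\qquad \xi(i)=\|(RU)_i\|\le2.
$$

Then $\Psi_t=U\psi_t+F_t$ with $\|F_{t,i}\|\le Kf_t(i)$. From $E_{t+1}=RU\psi_t+PF_t-UBMF_t$ we obtain, entrywise,

$$
f_{t+1}\le C\xi+K\,Pf_t+C\varepsilon. \tag{8}
$$

**Step 1: the source term.** We have $|\xi|_2\le\varepsilon$. For a singleton $S$, let $\xi_{-S}$ be defined like $\xi$, with $P_{-S}$ in place of $P$. Lemma B.1(4) gives $\|\xi-\xi_{-S}\|\le C$. Lemma B.3, with $s=1$ and $\mathcal F_S=\{\xi_{-S}/2\}$, then gives

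$$
|P\xi|_\infty\le C\delta. \tag{9}
$$

**Step 2: averages over large sets.** Put

$$
T=\lceil\log n\rceil,\qquad s_0=\lceil w^2\log^2n\rceil,\qquad s=\min\{s_0,\lfloor\varepsilon n\rfloor\}.
$$

Suppose that $t>t_0+T$ and that an integer $b\in[1,n]$ satisfies

$$
|\Psi_{t-j}|_\infty\le2^jb\qquad(1\le j\le T). \tag{10}
$$

We claim that

$$
\frac1s\sum_{i\in S}(Pf_t)_i\le C\delta b\qquad\text{for every }S\text{ of size }s. \tag{11}
$$

If $s<s_0$, the left side is at most $\sqrt{n/s}\,|Pf_t|_2\le C\sqrt\varepsilon$, and the claim holds. So assume $s=s_0$, which implies $w\le n$.

For $t-T\le u<t$, round the entries of $z_u$ and $V_u$ to multiples of $n^{-3}$, obtaining $\tilde z_u$ and $\tilde V_u$. The number of possible values of these matrices, together with $b$, is at most

$$
n\,(Cn^3)^{T(L+w)w}\le n^s.
$$

For each possible value, start from $\tilde E_{t-T}=0$ and define

$$
\tilde\Psi_u=\operatorname{clip}_{2^{t-u}b}\Big[\big((U\tilde z_u+\tilde E_u)\tilde V_u\big)_+\Big],\qquad \tilde E_{u+1}=(P_{-S}-UBM)\tilde\Psi_u.
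$$

Here $\operatorname{clip}_\rho$ projects each row onto the ball of radius $\rho$. Let $\mathcal F_S$ list the resulting vectors

$$
v_i=\min\{1,\|\tilde E_{t,i}\|/(4b)\}.
$$

This list ranges over all parameter values. It therefore depends only on the labels and $P_{-S}$, and not on $t$, the input or the weights. A single application of Lemma B.3 thus covers all networks and all depths.

Take the parameter value obtained by rounding the actual network, and put $\Delta_u=\|E_u-\tilde E_u\|_F$. Clipping is 1-Lipschitz and fixes $\Psi_u$ by (10). Hence $\|\Psi_u-\tilde\Psi_u\|_F\le2K\Delta_u+1$, where the last term bounds the rounding error. Since

$$
E_{u+1}-\tilde E_{u+1}=R(\Psi_u-\tilde\Psi_u)+(P-P_{-S})\tilde\Psi_u,
$$

Lemma B.1 gives

$$
\Delta_{u+1}\le\tfrac14\Delta_u+C\,2^{t-u}b\sqrt s.
$$

As $\Delta_{t-T}\le\sqrt n$, summing yields $\Delta_t\le Cb\sqrt s$.

Also $f_t\le2|\Psi_{t-1}|_\infty\le4b$, because $R$ is a difference of stochastic matrices. Thus $f_t/(4b)$ is within $C\sqrt s$ of a member of $\mathcal F_S$. Lemma B.3 now proves (11).

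**Step 3: from sets to nodes.** Fix an even $r>6C_w+6$. Since $s\le2d^{2C_w+2}$ and $s\le\varepsilon n$, Lemma B.1(3) shows that all entries of $P^r$ are at most $1/s$. An average with weights at most $1/s$ is bounded by the mean of the $s$ largest values. So (11) gives $|P^{r+1}f_t|_\infty\le C\delta b$.

Iterate (8) $r$ times, apply $P$, and use (9). Under assumption (10), this gives

$$
|Pf_{t+r}|_\infty\le K^r|P^{r+1}f_t|_\infty+C\delta\le C\delta b. \tag{12}
$$

One more use of (8) gives a constant $C_1\ge1$ such that

$$
|\Psi_{t+r+1}|_\infty\le C_1+C\delta b. \tag{13}
$$

**Step 4: removing assumption (10).** Put $t_1=t_0+T+r+1$ and $b_t=2C_1+K\sqrt n\,2^{t_1-t}$. We show by induction that $|\Psi_t|_\infty\le b_t$ for all $t\ge t_0$. For $t\le t_1$, this follows from $|\Psi_t|_2\le K$.

For $t'>t_1$, put $t=t'-r-1$ and $b=\lceil b_t\rceil\le n$. The induction hypothesis and $b_{t-j}\le2^jb_t$ give (10). Since $b\le2^{r+2}b_{t'}$, (13) gives

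$$
|\Psi_{t'}|_\infty\le C_1+C\delta b_{t'}\le b_{t'}.
$$

This completes the induction. For $t\ge t_1+\frac12\log_2n$ we have $b_t\le C$. Hence (12) gives $|Pf_{k-1}|_\infty\le C\delta$ for all $k\ge t_0+2\log n$.

**Step 5: conclusion.** Write $\psi=\psi_{k-1}$ and $\Xi_k=\psi-\mathbf 1\nu^\top\psi$. By (1),

$$
Z_{k,i}=h_i\psi+(PF_{k-1})_i-\nu_G^\top\Psi_{k-1}.
$$

The middle term is $O(\delta)$. Subtracting the two matrices in Lemma B.1(2) shows that $\nu_G^\top\Psi_{k-1}=\nu^\top M\Psi_{k-1}+O(\varepsilon)$. Moreover $M\Psi_{k-1}=\psi+O(\varepsilon)$.

These estimates give (3), as well as $x_k=\widehat B\psi+O(\varepsilon)=B\Xi_k+O(\varepsilon)$. Finally, $\|\Xi_k\|_F\le C$ by construction, and the lower bound follows from (3) and $|Z_k|_2=1$. ∎

**Lemma B.5 (One random layer).** *Let $W$ be Haar.*

1. *Let $\|x\|_F=1$, $u\sim N(0,xx^\top)$ and $\tau>0$, where $x$ has $L$ rows. Then $\|(xW)_+(xW)_+^\top-\mathbb E[u_+u_+^\top]\|\le\tau$ with probability at least $1-Ce^{-c_\tau w}$.*
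2. *For any fixed matrix $Y$ and vector $v$, we have $\|v^\top(YW)_+\|\ge c\|v^\top Y\|$ with probability at least $1-Ce^{-cw}$.*

*Proof.* We may assume $w\ge3$. On either component of $O(w)$, each column of $W$ is uniform on the sphere. By homogeneity, the mean of the Gram matrix in part 1 is therefore exactly $\mathbb E[u_+u_+^\top]$. Its entries are 2-Lipschitz in $W$, so Theorem A.3 applies.

For part 2, let $\omega_j$ be the columns of $W$. The vector $v^\top YW$ is uniform on a sphere. Representing it as a normalized Gaussian vector shows that, with probability $1-Ce^{-cw}$, at least $w/2$ columns satisfy

$$
|v^\top Y\omega_j|\ge\frac{\|v^\top Y\|}{4\sqrt w}.
$$

Since $(Y\omega)_+-(-Y\omega)_+=Y\omega$, at least one choice of sign gives $|v^\top(\pm Y\omega_j)_+|\ge\frac12|v^\top Y\omega_j|$. Given the columns up to sign, their signs are independent and uniform. So with probability $1-e^{-cw}$, at least $w/8$ of these columns have a favorable sign. ∎

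**Lemma B.6 (Reaching alignment).**

1. *If the features are informative, then with probability $1-o(1)$, $Z_1$ is $C\varepsilon$-aligned. Its center converges in probability to a positive multiple of $\widehat B\,(\mu_a/\sqrt{q_a})_{a\in[L]}$, padded with zeros.*
2. *If all weights are Haar, then for arbitrary means some $Z_{t_0}$ with $t_0\le\log n$ is $C\varepsilon$-aligned, with probability at least $1-o(1)-Ce^{-cw}\log n$.*

*Proof.* Let $Y=\sqrt d\,D^{-1/2}X$. By Lemma B.1(1) and the law of large numbers, $|Y|_2\le C$ with high probability, and $MY\to(\mu_a/\sqrt{q_a})_a$. For informative features, $\widehat B$ does not annihilate this limit. Part 1 now follows from Lemma B.1(2).

For part 2, the same lemma and the comparability of the degrees show that $\widehat A$ has $L-1$ eigenvalues of modulus at least $c$, while all others have modulus at most $C\varepsilon$. Let $\Pi$ project onto the eigenvectors of the first kind, and put

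$$
\rho_t=\|\Pi X^{(t)}\|_F/\|X^{(t)}\|_F.
$$

The Gaussian noise is independent of the graph, so with high probability $\|\Pi X\|_F\ge n^{-1/4}$ and $\|X\|_F\le C\sqrt n$. Hence $\rho_1\ge1/n$.

At layer $t$, choose a unit vector $v$ in the range of $\Pi$ with $\|v^\top X^{(t)}\|\ge\|\Pi X^{(t)}\|_F/\sqrt L$. By Lemma B.5(2), with conditional probability $1-Ce^{-cw}$,

$$
\|\Pi X^{(t+1)}\|_F\ge c\rho_t\|X^{(t)}\|_F,\qquad \|(I-\Pi)X^{(t+1)}\|_F\le C\varepsilon\|X^{(t)}\|_F.
$$

Thus $\rho_{t+1}\ge\min\{\frac12,c\rho_t/\varepsilon\}$, and $\rho_t\ge\frac12$ for some $t=o(\log n)$. At that layer the first inequality gives $\|V_t\|\le C$. By Lemma B.1(2), $Z_{t+1}$ is then $C\varepsilon$-aligned. ∎

For $\Gamma\in\mathcal S$, define

$$
\mathcal V(\Gamma)=\operatorname{range}\Gamma+\mathbb R\mathbf 1,\qquad \mathcal V^+(\Gamma)=\operatorname{span}\big(\{\mathbf 1\}\cup\{u_+:u\in\operatorname{range}\Gamma\}\big).
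$$

Note that $\dim\mathcal V(\Gamma)=\operatorname{rank}\Gamma+1\ge2$.

**Lemma B.7 (ReLU increases rank).** *We have $\mathcal V(\mathcal T\Gamma)=B\,\mathcal V^+(\Gamma)$ and $\mathcal V^+(\Gamma)\supseteq\mathcal V(\Gamma)$. If $\mathcal V^+(\Gamma)=\mathcal V(\Gamma)$, then $\mathcal V(\Gamma)=\mathcal V_{\mathcal P}$ for some partition $\mathcal P$.*

*Proof.* The range of $\mathbb E[u_+u_+^\top]$ is spanned by the vectors $u_+$ with $u\in\operatorname{range}\Gamma$. This gives the first claim. The second follows from $u=u_+-(-u)_+$.

Suppose equality holds. Write $\Gamma$ as the Gram matrix of points $x_1,\dots,x_L$, so that $\sum_a\nu_ax_a=0$. Then $\mathcal V(\Gamma)$ consists of the vectors $(F(x_a))_a$ with $F$ affine. Let $\mathcal P$ group equal points together. Clearly $\mathcal V(\Gamma)\subseteq\mathcal V_{\mathcal P}$.

For each line $\Lambda$ through the origin that contains a nonzero $x_a$, choose a unit vector $v_\Lambda\in\Lambda$, and put $f_\Lambda(a)=\|x_a\|\,1\{x_a\in\Lambda\}$. For every $g$,

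$$
\big(|\langle x_a,g\rangle|\big)_a=\sum_\Lambda|\langle v_\Lambda,g\rangle|\,f_\Lambda\ \in\ \mathcal V^+(\Gamma)=\mathcal V(\Gamma).
$$

The functions $g\mapsto|\langle v_\Lambda,g\rangle|$ are linearly independent, since they fail to be differentiable on distinct hyperplanes. Hence every $f_\Lambda$ lies in $\mathcal V(\Gamma)$. Write $f_\Lambda(a)=F_\Lambda(x_a)$ with $F_\Lambda$ affine. Centering gives

$$
F_\Lambda(0)=\sum_a\nu_af_\Lambda(a)>0.
$$

In particular, no $x_a$ is zero.

Suppose there is only one line. The equation $\|x\|=F_\Lambda(x)$ has at most one solution on each of its two rays. So $\mathcal P$ has two blocks, and $\mathcal V(\Gamma)=\mathcal V_{\mathcal P}$.

Suppose there are several lines. If one of them contained two distinct points, then $F_{\Lambda'}$ for another line $\Lambda'$ would vanish at both points, and therefore at the origin. This is impossible. So the $f_\Lambda$ are nonzero multiples of the indicators of the blocks of $\mathcal P$, and again $\mathcal V(\Gamma)=\mathcal V_{\mathcal P}$. ∎

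**Lemma B.8 (Nearby classes repel).** *Consider the planted partition model, and let $0<\Delta_*\le1/(16L^2)$. Let $\mathcal K\subseteq\mathcal S$ consist of the Gram matrices of points satisfying*

$$
\|x_a\|\ge\frac1{2L},\qquad \|x_a-x_b\|\ge\Delta_*\quad(a\ne b).
$$

*Then $\mathcal T$ maps $\mathcal K$ into its interior relative to $\mathcal S$. It also maps any given $\Gamma\in\mathcal S$ with distinct points into that interior, provided $\Delta_*$ is small enough.*

*Proof.* Here $\widehat B$ is a nonzero multiple of $I-\mathbf 1\mathbf 1^\top/L$. So $\mathcal T\Gamma$ is the Gram matrix of the points

$$
x_a'=\frac{\phi(x_a)-\bar\phi}{\varsigma},\qquad \bar\phi=\frac1L\sum_a\phi(x_a),\qquad \varsigma^2=1-L\|\bar\phi\|^2.
$$

The functions $\phi(x_a)$ are nonnegative and $\sum_a\|x_a\|^2=1$. Thus $\|\bar\phi\|^2\ge L^{-2}$ and $\varsigma^2\le1-1/L$.

Since $\sum_ax_a=0$, the function $\bar\phi$ is even. Each $\phi(x_a)$ vanishes on a half-space through the origin. Hence, for every $\Gamma\in\mathcal S$,

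$$
\|x_a'\|^2\ge\tfrac12\|\bar\phi\|^2>\frac1{4L^2}.
$$

Let $\Delta=\|x_a-x_b\|$. By Lemma A.4, the new distance is at least $\Delta/\sqrt2$. This proves the last claim. It also shows that the new distance exceeds $\Delta_*$ whenever $\Delta>1/(8L^2)$.

If $\Gamma\in\mathcal K$ and $\Delta\le1/(8L^2)$, the angle between $x_a$ and $x_b$ is at most $4L\Delta\le1/(2L)$. Lemma A.4 then gives

$$
\|x_a'-x_b'\|^2\ge\frac{1-1/(2L)}{1-1/L}\,\Delta^2>\Delta_*^2. \qquad∎
$$

## C Proofs of Main Theorems

### C.1 Proof of Theorem 4.3

By Lemma B.6(1), $Z_1$ is $\eta_0$-aligned with high probability. This event does not involve the weights. Apply Lemma B.4 with $t_0=1$. ∎

### C.2 Proof of Theorem 4.6

By (6), the denominator of $\mathcal T$ is bounded below. So $\mathcal T$ is a continuous map from $\mathcal S$ to itself.

**Part 1.** Put $\mathcal V_j=\mathcal V(\mathcal T^j\Gamma)$. By Lemma B.7 and the invertibility of $B$, the dimension of $\mathcal V_j$ is nondecreasing. At a step where it does not increase, $\mathcal V_j$ is a partition space and $\mathcal V_{j+1}=B\mathcal V_j$.

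Let $N_0$ be the number of partitions of $[L]$. Suppose the dimension stays at some value below $L$ for $N_0+1$ consecutive steps. Then a proper partition space repeats, so $B^p\mathcal V_j=\mathcal V_j$ for some $p\ge1$. The space $B\mathcal V_j$ is also a proper partition space.

By reversibility, $B$ is diagonalizable with real eigenvalues. Hence $B^2$ is a polynomial in $B^{2p}$, and $B^2\mathcal V_j=\mathcal V_j$. This contradicts rigidity.

So with $N=L(N_0+1)$, every matrix in $\mathcal T^N(\mathcal S)$ has rank $L-1$. This set is compact, so $\lambda_{L-1}$ has a positive minimum on it. It also contains $\mathcal T^k(\mathcal S)$ for every $k\ge N$.

**Part 2.** Let $\mathcal P,\mathcal P'$ violate rigidity, and choose $\Gamma\in\mathcal S$ with range in $\mathcal V_{\mathcal P}$. Partition spaces are closed under ReLU. So $\mathcal V_j$ lies alternately in $\mathcal V_{\mathcal P}$ and $\mathcal V_{\mathcal P'}$.

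**Part 3.** If $B$ is not rigid, there are $a\ne a'$ and a nonempty $I\subsetneq[L]$ with

$$
\sum_{b\in I}B_{ab}=\sum_{b\in I}B_{a'b}.
$$

The left side is strictly monotone in $Q_{aa}$, and the right side does not depend on $Q_{aa}$. By Fubini's theorem, each of these finitely many equations defines a null set. ∎

### C.3 Proof of Theorem 4.7 and Corollary 4.4

**Tracking the class covariance.** In each case, Lemma B.6 gives a $C\varepsilon$-aligned layer $t_0\le\log n$, within the stated failure probability. Lemma B.4 then gives (3).

For $t\ge t_0$, put $\Gamma_t=x_tx_t^\top/\|x_t\|_F^2\in\mathcal S$. Alignment implies $c\le\|x_t\|_F\le C$. Fix $\tau>0$. If $W_t$ is Haar, then (6), (7) and Lemma B.5(1) show that

$$
\|\Gamma_{t+1}-\mathcal T\Gamma_t\|\le\tau \tag{14}
$$

with conditional probability at least $1-Ce^{-c_\tau w}$.

**Full rank in cases (a) and (b).** The map $\mathcal T$ is uniformly continuous. So if $\tau$ is a small enough constant and (14) holds for the last $N$ steps, then $\Gamma_k$ is as close as desired to $\mathcal T^N\Gamma_{k-N}$. Theorem 4.6 then gives $\lambda_{L-1}(\Gamma_k)\ge c$.

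**Full rank in case (c).** By Lemma B.6(1), $\Gamma_1$ converges to the Gram matrix of distinct points. By Lemma B.8 and compactness, we can choose $\Delta_*$ and then $\tau$ so that (14) for all $t<k$ forces $\Gamma_t\in\mathcal K$ for $2\le t\le k$.

On $\mathcal K$ the points are distinct, so $\mathcal V(\Gamma)$ can be a partition space only if it equals $\mathbb R^L$. By Lemma B.7, every matrix in the compact set $\mathcal T^L(\mathcal K)$ has rank $L-1$. After decreasing $\tau$, uniform continuity again gives $\lambda_{L-1}(\Gamma_k)\ge c$.

**The readout.** Since $x_k=B\Xi_k+O(\varepsilon)$, in all three cases $\sigma_{L-1}(\Xi_k)\ge c$. The column space of $\Xi_k$ is therefore $\nu^\perp$, which contains the columns of $I-\mathbf 1\nu^\top$. Using the pseudoinverse, put

$$
\Theta=\Xi_k^\dagger(I-\mathbf 1\nu^\top).
$$

Then $\|\Theta\|\le C$ and $h_i\Xi_k\Theta=h_i-\nu^\top$. So (3) implies (4).

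**Exact recovery.** It remains to analyze the degree-profile test of Abbe & Sandon (2015). Let $s_a(i)$ be the score in (5) with $h_i$ in place of $\hat h_i$. Given the labels, the counts $d_ih_{ib}$, $b\in[L]$, are independent binomials. For $y_i=a$, $a'\ne a$ and $t\in[0,1]$,

$$
\mathbb E\,e^{td\,(s_{a'}(i)-s_a(i))}\le\exp\Big(d\Big[\sum_b\pi_bQ_{ab}\Big(\big(Q_{a'b}/Q_{ab}\big)^t-1\Big)-t(q_{a'}-q_a)+o(1)\Big]\Big).
$$

For the best $t$, the right side is at most $e^{-d(\mathrm{CH}-o(1))}$. Markov's inequality gives, for $\zeta>0$,

$$
\mathbb P\big(s_a(i)-s_{a'}(i)\le\zeta\big)\le e^{-d(\mathrm{CH}-\zeta-o(1))}.
$$

Under (2), this is $o(1/n)$ for a small constant $\zeta$. So with high probability the true label wins by at least $\zeta$ at every node. By (4) and $d_i\le Cd$, replacing $h_i$ by $\hat h_i$ changes all scores by $o(1)$.

In the planted partition model,

$$
s_a(i)-s_{a'}(i)=\frac{d_i}{d}\,(h_{ia}-h_{ia'})\log\frac\alpha\beta,
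$$

and $\nu$ is uniform. This gives the stated linear rule and completes the proof of Theorem 4.7.

For Corollary 4.4 we have $L=2$, so $\nu^\top\Xi_k=0$ forces $\Xi_k$ to have rank one. Theorem 4.3 therefore gives $\sigma_1(\Xi_k)\ge c$ for all admissible weights and all $k\ge3\log n$. The last two paragraphs then apply, and their only probabilistic event concerns the labeled graph. Each row of $X^{(k)}$ is a positive multiple of the corresponding row of $Z_k$, so the same hyperplane separates both. ∎

### C.4 Proof of Proposition 4.8

Represent $\Gamma$ by points $x_a$. Write $G=\|\sum_a\chi_ax_a\|^2/L$ and $H=1-G$. Then $H$ is the within-group sum of squares, which is a fixed multiple of the sum of squared distances within groups.

Let $G'$ and $H'$ be the between-group and within-group sums of squares of the points $\sum_b\widehat B_{ab}\phi(x_b)$. Taking odd parts and using Lemma A.4 gives

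$$
\tfrac12\gamma_1^2G\le G'\le\gamma_1^2,\qquad \tfrac12\gamma_2^2H\le H'\le\gamma_2^2H.
$$

Put $\vartheta=2\gamma_2^2/\gamma_1^2$, $\varrho=H/G$ and $\varrho'=H'/G'$. Then

$$
\frac\vartheta4\cdot\frac{\varrho}{1+\varrho}\le\varrho'\le\vartheta\varrho. \tag{15}
$$

If $\vartheta<1$, the upper bound gives geometric decay.

Now let $\vartheta>1$. As $\varrho\to0$, the two groups concentrate at opposite points $\pm\bar x$ with $\|\bar x\|^2\to1/L$. The function $\phi(\bar x)-\phi(-\bar x)$ is odd, so $G'/G\to\gamma_1^2/2$. The angles within groups tend to zero, so Lemma A.4 gives $H'/H\to\gamma_2^2$. Both limits are uniform in $\Gamma$.

Hence there is $\varrho_0>0$ such that $\varrho'\ge\varrho$ whenever $\varrho\le\varrho_0$. For $\varrho>\varrho_0$, the lower bound in (15) keeps $\varrho'$ above a positive constant. So $\varrho$ is bounded away from zero along the orbit. ∎
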